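\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\cone}{cone}
\newcommand{\FACE}{\mathsf{face}}
\newcommand{\TAN}{\mathsf{tan}}
\newcommand{\step}[1]{\par\medskip\noindent\fbox{#1}\ }

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\title{Completely Solving Conic Programs over a Black-Box Cone\\
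Takes Linearly Many Calls to an Interior Point Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Louren\c{c}o, Muramatsu and Tsuchiya showed that a conic linear program can be
completely solved with linearly many calls to an oracle that returns some
optimal pair of any primal and dual strongly feasible problem. Their method
treats the cone as a black box. We prove that, among black-box methods,
linearly many calls are necessary in the worst case over cones and oracles.
This holds for randomized algorithms that stop almost surely, even if calls
have unlimited size and if computation, membership tests, and passing to faces
and tangent cones are free. For general cones in dimension $d$ and problems
with $m$ variables, $3\le m\le d-2$, finding the minimal face takes exactly
$d-m-1$ calls. Deciding feasibility with two variables takes at least $d-4$.
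For black-box spectrahedral cones of order $n$, deciding whether a problem
satisfying Slater's condition is unbounded takes at least
$\lfloor (n+4)/9\rfloor$ calls, and completely solving takes $\Theta(n)$.
The bounds do not apply to algorithms that read a matrix description of the
cone.

\medskip\noindent\textbf{Keywords:} facial reduction, interior point oracle,
oracle complexity, spectrahedral cone.
\end{abstract}

\section{Introduction}

Let $\K$ be a closed convex cone in a Euclidean space $\E$ of dimension $d$,
and let $\K^*$ be its dual cone. A surjective linear map $\A:\E\to\R^m$ and
vectors $b\in\R^m$, $c\in\E$ define the problems
\begin{align}
&\inf\ \{\ip{c}{x}\mid \A x=b,\ x\in\K^*\},\tag{P}\label{P}\\
&\sup\ \{\ip{b}{y}\mid c-\A^*y\in\K\}.\tag{D}\label{D}
\end{align}
Either problem is \emph{strongly feasible} if its affine set meets the
relative interior of its cone. An \emph{interior point oracle} returns an
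optimal pair whenever both problems are strongly feasible. It is free to
choose which optimal pair to return.

Louren\c{c}o, Muramatsu and Tsuchiya \cite{LMT} used such an oracle to
\emph{completely solve} \eqref{D}. This means determining the feasibility
status, the optimal value and whether it is attained, and producing optimal,
almost optimal or almost feasible points as appropriate. Their algorithm
performs facial reduction on \eqref{D} and then on the dual of the reduced
problem. It works for every closed convex cone, and it makes $O(n)$ calls for
semidefinite programs (SDPs) of order $n$.

Each of its calls is small and may remove only one dimension. One might hope
to do better with a few large calls that combine many copies of the cone at
many scales. We show that this cannot be done in general.

\begin{quote}
\emph{If the cone is a black box and the oracle may return any optimal pair,
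then linearly many consecutive calls are needed, however large they are. This
is true for the task of each of the two facial reduction passes.}
\end{quote}

\subsection{Background and previous works}

\begin{itemize}
\item \emph{Length of facial reduction.} Facial reduction is due to Borwein
and Wolkowicz \cite{BW}; see also \cite{Pataki}. The version in
\cite[Proposition~12]{LMT} makes at most $\ell_\K$ calls, where
$\ell_\K\le d+1$ is the number of faces in a longest chain of nonempty faces of
$\K$. Instances that need many reducing directions are given in
\cite{Sturm,LMT18}, and longest sequences of directions are studied in
\cite{Hu}. These results constrain only algorithms that produce one reducing
direction per call.

\item \emph{Avoiding the iteration.} Ramana's dual \cite{Ramana} encodes all
the reducing directions in one SDP, which need not be strongly feasible.
Sremac, Woerdeman and Wolkowicz \cite{SWW} obtain the minimal face of a
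spectrahedron from the limit of a single path, whatever the number of reducing
directions. Relative interior solutions of self-dual embeddings are used in
\cite{KTR,PFA}. So a long facial reduction sequence does not by itself imply
that many problems must be solved.

\item \emph{Oracle lower bounds.} Choosing an instance in response to the
queries is the resisting oracle method of Nemirovski and Yudin \cite{NY}.
Revealing one hidden direction per round is the idea behind Nemirovski's
parallel lower bound \cite{Nem}. We use both ideas. Bounds of this type,
including recent ones for membership oracles \cite{Vempala}, concern
approximate optimization from local information. For exact optimization,
Dadush, V\'egh and Zambelli \cite[Proposition~1.1]{DVZ} show that no function
of the dimension bounds the number of separation queries that a deterministic
algorithm needs for linear programming. Our oracle is much stronger, since one
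call solves a whole regular problem exactly.
\end{itemize}

We know of no earlier lower bound for the interior point oracle that applies to
algorithms other than facial reduction.

\subsection{Summary and contributions of this work}\label{sec:sum}

The algorithm of \cite{LMT} applies the oracle to faces of $\K$, to their
duals, and to faces of those duals. We allow all of these and more. For a
closed convex cone $C$, consider two \emph{instructions}:
\begin{align*}
\FACE(z)&:\quad C\mapsto C\cap z^\perp, &&\text{legal if } z\in C^*,\\
\TAN(x)&:\quad C\mapsto \tan(x,C):=\cl(C+\R x), &&\text{legal if } x\in C.
\end{align*}
A \emph{word} $w$ is a finite, possibly empty, sequence of instructions. We
write $C[w]$ for the result of applying them in order. It is undefined if one
of them is illegal. The cones $\K[w]$ and $\K[w]^*$ are the \emph{derived
cones} of $\K$. Since $\tan(x,C)^*=C^*\cap x^\perp$, they are closed under
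taking duals, exposed faces and tangent cones.

An algorithm knows $\A,b,c$. It learns about $\K$ in two ways.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Inspection (free).} The input is a word $w$. The reply
$\sigma(\K,w)$ is the linear span and the lineality space of $\K[w]$, or
``undefined''.

\medskip
\textbf{Call (counted).} The input is a pair of the form \eqref{P},
\eqref{D}, with arbitrary data, over a cone $C_0\times C_1\times\dots\times
C_r$. Here $r$ is arbitrary, $C_0$ is any explicitly given closed convex cone,
and $C_1,\dots,C_r$ are derived cones named by words. If the words are defined
and both problems are strongly feasible, a \emph{valid reply} is any primal and
dual feasible pair with equal objective values. Otherwise the valid reply is
``refused''.
\end{minipage}}
\end{center}

An \emph{oracle for $\K$} is a function that assigns a valid reply to every
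call. In particular, it has no memory and does not see the algorithm's coins.
An \emph{algorithm} is any rule that assigns to each finite history a next
action: toss a fair coin, inspect, call, or stop with an output. The rule need
not be computable. Finitely many primal and dual strongly feasible pairs can be
merged into one call, so we are in effect counting rounds of parallel calls.

\begin{definition}[Needing $h$ calls]\label{def:need}
Fix $\A,b,c$, a class $\CC$ of cones, and a task with one correct output for
each $\K\in\CC$. Consider algorithms that stop with probability one for every
$\K\in\CC$ and every oracle for $\K$. The task \emph{needs $h$ calls on $\CC$}
if, for each such algorithm and each $\delta>0$, there are $\K\in\CC$ and an
oracle for $\K$ such that the probability of a correct output after fewer than
$h$ calls is at most $\frac12+\delta$.
\end{definition}

Our contributions, all in this model, are as follows.
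\begin{enumerate}
\item For $3\le m\le d-2$, finding the minimal face of $\K$ containing the
feasible slacks of \eqref{D} needs $d-m-1$ calls in the worst case, and
$d-m-1$ calls always suffice. For $m=2$ and $d\ge5$, deciding feasibility needs
$d-4$ calls. Hence the bound $\ell_\K$ of \cite{LMT} cannot be lowered by more
than $5$ for general cones. See Theorem~\ref{thm:first}.

\item A \emph{spectrahedral cone of order $n$} is the preimage of the cone of
$n\times n$ positive semidefinite matrices under a linear map. On these cones,
deciding whether \eqref{D} is unbounded needs $\lfloor(n+4)/9\rfloor$ calls,
even if \eqref{D} is known to be strongly feasible. This matches the $O(n)$
calls of \cite{LMT} up to a constant factor. See Theorem~\ref{thm:second}.
\end{enumerate}

\subsection{Limitations of this work}

We prove no lower bound for SDPs whose matrices are given to the algorithm.
With unlimited computation, quantifier elimination decides their feasibility
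and boundedness without any call. Showing that a polynomial-time real number
machine needs even one call for these questions would prove
$\mathrm{P}_\R\ne\mathrm{NP}_\R$; see \cite{BCSS}. What
Theorem~\ref{thm:second} shows is that a method with $o(n)$ calls must use
more about the cone than our model provides, for instance the entries of its
matrix description.

Inspections are the only free access to $\K$. An exact projection onto $\K$,
for example, is charged as a call. Also, the bounds are worst cases over
oracles, and a solver with further guarantees can do better; see
Section~\ref{sec:comp}.

\subsection{Structure of this paper}

Section~\ref{sec:prelim} studies perturbations of a cone that finitely many
queries cannot detect. Section~\ref{sec:ladder} turns them into a general lower
bound. Sections~\ref{sec:first} and~\ref{sec:second} contain the two
constructions. Section~\ref{sec:comp} discusses related approaches, and
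Section~\ref{sec:conc} lists open questions.

\section{Preliminary discussion}\label{sec:prelim}

We write $\ri$, $\inte$, $\cl$, $\spn$ and $\lin$ for relative interior,
interior, closure, linear span and lineality space. All cones are closed and
convex. ``Eventually'' means for all sufficiently large $N$.

Inspections decide membership in derived cones, because $x\in\K[w]$ if and only
if $\TAN(x)$ is legal after $w$, and $z\in\K[w]^*$ if and only if $\FACE(z)$
is. They give the span of every derived cone $C$, because
$\spn C^*=(\lin C)^\perp$. They also decide whether a point $x\in C$ lies in
$\ri C$, which holds exactly when $\tan(x,C)$ is a subspace. So a point of
$\ri C$ can be found without calls, by searching a countable dense subset of
$\spn C$. Consequently the algorithms of \cite{LMT} can be run in our model.

We will use the following formula for cones $C$ and $S$:
\begin{equation}\label{eq:tan}
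x\in C\cap\lin S,\quad S\cap\ri C\neq\emptyset
\quad\Longrightarrow\quad \tan(x,C\cap S)=\tan(x,C)\cap S.
\end{equation}
Indeed, $(C\cap S)+\R x=(C+\R x)\cap S$. A point $x_0\in S\cap\ri C$ lies in
$\ri(C+\R x)$. Hence the open segment from $x_0$ to any point of
$\tan(x,C)\cap S$ lies in $(C+\R x)\cap S$, and \eqref{eq:tan} follows.

\subsection{Cones that imitate a given cone}

\begin{definition}[Imitation]
Write $C_N\rightsquigarrow C$ if each point of $C$ eventually belongs to $C_N$
and each point of $C^*$ eventually belongs to $C_N^*$. A sequence $\K_N$
\emph{imitates $\K$ along $w$} if, for every prefix $w'$ of $w$ for which
$\K[w']$ is defined, $\K_N[w']$ is eventually defined and
$\K_N[w']\rightsquigarrow\K[w']$.
\end{definition}

The definition asks for exact membership, which is why exact replies survive.

\begin{lemma}[Replies persist]\label{lem:persist}
If $\K_N$ imitates $\K$ along $w$, then eventually
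$\sigma(\K_N,w)=\sigma(\K,w)$. If $\K_N$ imitates $\K$ along all the words of a
call, then each reply that is valid for $\K$ is eventually valid for $\K_N$.
\end{lemma}

\begin{proof}
Suppose $C_N\rightsquigarrow C$. A point outside $C$ is separated from $C$ by
an element of $C^*$, so it is eventually outside $C_N$. The same holds for the
duals. Thus illegal instructions eventually remain illegal. A basis of
$\spn C$ chosen in $C$ eventually lies in $C_N$. A basis of $C^\perp$ and its
negative eventually lie in $C_N^*$. Hence $\spn C_N=\spn C$ eventually and,
dually, $\lin C_N=\lin C$. This proves the first statement.

The relation $\rightsquigarrow$ is preserved by duals and finite products. So a
feasible pair with equal objective values eventually remains such a pair. It
remains to show that, for an affine set $\mathcal V$, the truth value of
``$\mathcal V\cap\ri C_N\ne\emptyset$'' is eventually the same as for $C$.

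A point of $\ri C$ is relatively interior to a polytope in $C$ with affine hull
$\spn C$, so it eventually lies in $\ri C_N$. Conversely, a nonempty affine set
misses $\ri C$ if and only if it is separated from $C$ by a hyperplane that
does not contain $C$ \cite[Theorem~20.2]{Rock}. In that case there are
$z\in C^*$, $\beta\le0$ and $x_0\in C$ with $\ip{z}{\cdot}\le\beta$ on
$\mathcal V$ and $\ip{z}{x_0}>\beta$. Eventually $z\in C_N^*$ and $x_0\in C_N$,
so the same hyperplane works for $C_N$.
\end{proof}

\begin{lemma}[Local cuts]\label{lem:cut}
Let $S$ and $S_N$ be cones with $\lin S\subseteq S_N\subseteq S$, such that
each point of $S$ eventually lies in $S_N$. Call $x\in S\setminus\lin S$
\emph{exceptional} if it has no neighborhood $U$ for which eventually
$S\cap U\subseteq S_N$. Let $C\subseteq S$ be a cone, and let $w$ contain no
exceptional vector. Then $C\cap S_N$ imitates $C$ along $w$, and
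$(C\cap S_N)^*$ imitates $C^*$ along $w$.
\end{lemma}

\begin{proof}
Let $w'$ be a prefix of $w$ for which $C'=C[w']$ is defined. We show by
induction that one of the following holds:
\begin{enumerate}[$(a)$]
\item eventually $(C\cap S_N)[w']=C'$;
\item $C'\subseteq S$ and eventually $(C\cap S_N)[w']=C'\cap S_N$.
\end{enumerate}
Each alternative implies $(C\cap S_N)[w']\rightsquigarrow C'$. The empty prefix
satisfies $(b)$. Every instruction legal for $C'$ preserves $(a)$, and
$\FACE(z)$ preserves $(b)$.

Suppose $(b)$ holds and the next instruction is $\TAN(x)$ with $x\in C'$. If
$x\in\lin S$, then $\tan(x,C')\subseteq S$. Since $S_N$ eventually meets
$\ri C'$, formula \eqref{eq:tan} gives $(b)$. Otherwise $C'\cap S_N$ and $C'$
eventually agree near $x$, which gives $(a)$.

For the last assertion, note that $C^*[w]=C[w^\dagger]^*$, where $w^\dagger$ is
obtained from $w$ by exchanging $\FACE$ and $\TAN$.
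\end{proof}

\section{A general lower bound}\label{sec:ladder}

Both constructions have levels. A cone of level $j$ has certain
\emph{critical} vectors, which the algorithm cannot guess before it receives
the reply to its $j$-th call. Level $j+1$ is then inserted at so small a scale
that only words containing those vectors can detect it.

\begin{definition}[Ladder]\label{def:ladder}
A \emph{ladder of height $h\ge1$} for a task on $\CC$ consists of nonempty
families of cones $\CC_0,\dots,\CC_h$, with $\CC_j\subseteq\CC$ for $j\ge1$.
Each member of $\CC_j$, $j\geq1$, comes with a set of \emph{critical} vectors.
A word is \emph{safe} for that member if it contains none of them. We require
the following.
\begin{enumerate}
\item[{\rm(L1)}] For $0\le j<h$ and $\K\in\CC_j$, there is a countable set
$\Sigma(w)$ for each word $w$ with the following property. For every countable
$Z\subseteq\E$ there is a sequence $\K_N\in\CC_{j+1}$ such that
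\begin{enumerate}[$(a)$]
\item for all $N$, no vector of $Z$ is critical for $\K_N$, and
$\sigma(\K_N,w)\in\Sigma(w)$ whenever the vectors of $w$ lie in $Z$;
\item if $j\ge1$, then $\K_N$ imitates $\K$ along all words safe for $\K$.
\end{enumerate}
\item[{\rm(L2)}] For $\K\in\CC_h$, there is a sequence $\K_N\in\CC$ that
imitates $\K$ along all words safe for $\K$, and whose correct outputs all
differ from that of $\K$.
\end{enumerate}
\end{definition}

It is essential that $\Sigma(w)$ does not depend on $Z$. This expresses that
inspections do not leak the new critical vectors.

\begin{proposition}[One level per call]\label{prop:ladder}
A task with a ladder of height $h$ needs $h$ calls on $\CC$.
\end{proposition}

\begin{proof}
Fix an algorithm as in Definition~\ref{def:need} and put $\eta=\delta/h$. For
$\K\in\CC_j$ and an oracle $\OO$ for $\K$, let $\mathrm{Bad}_j(\K,\OO)$ be the
event that the algorithm uses a word that is not safe for $\K$ while it has
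received fewer than $j$ replies to calls. Set $\mathrm{Bad}_0=\emptyset$. This
event is a union of events determined by finitely many coins, so it is
measurable.

Given $\OO$ and a sequence $\K_N$, we always let $\OO_N$ be an oracle for
$\K_N$ that gives the reply of $\OO$ whenever that reply is valid for $\K_N$.

\step{\textbf{Claim}} \emph{For each $j\le h$ there are $\K\in\CC_j$ and $\OO$
with $\Pr(\mathrm{Bad}_j(\K,\OO))\le j\eta$.}

This is trivial for $j=0$. Suppose $(\K,\OO)$ works for some $j<h$. Consider
all finite histories of the algorithm in which the coins are arbitrary, each
inspection $w$ receives some reply in $\Sigma(w)$, and each call receives the
reply of $\OO$. There are countably many such histories. Let $Z$ be the
countable set of vectors in the words used in the actions that follow them.
Take $\K_N$ from (L1).

Consider a run on $(\K_N,\OO_N)$ in which the first $j$ calls, or all calls if
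there are fewer, receive the replies of $\OO$. By (L1)$(a)$ and induction along
the run, its history is one of those above until the reply to call $j+1$
arrives. All words used up to then have their vectors in $Z$. So the run is not
in $\mathrm{Bad}_{j+1}(\K_N,\OO_N)$. For $j=0$ this covers every run.

For $j\ge1$, fix a coin sequence for which the run on $(\K,\OO)$ stops and is
not in $\mathrm{Bad}_j(\K,\OO)$. Take the part of this run up to the reply to
call $j$, or the whole run if it has fewer calls. This part is finite and uses
only safe words. By (L1)$(b)$ and Lemma~\ref{lem:persist}, it is eventually
also an initial part of the run on $(\K_N,\OO_N)$. The coin sequence is
therefore eventually outside $\mathrm{Bad}_{j+1}(\K_N,\OO_N)$. Fatou's lemma
gives
\[
\limsup_{N\to\infty}\Pr(\mathrm{Bad}_{j+1}(\K_N,\OO_N))\le j\eta,
\]
and a large $N$ proves the claim for $j+1$.

\medskip
Now take $(\K,\OO)$ from the claim for $j=h$. If the probability of a correct
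output after fewer than $h$ calls is at most $\frac12+\delta$, we are done.
Otherwise, with probability greater than $\frac12$, the algorithm gives this
output using only safe words. Take $\K_N$ from (L2). By
Lemma~\ref{lem:persist}, each of these runs is eventually the run on
$(\K_N,\OO_N)$, where its output is wrong. So for large $N$ the algorithm errs
on $(\K_N,\OO_N)$ with probability greater than $\frac12$.
\end{proof}

\section{The cost of the first facial reduction}\label{sec:first}

\subsection{An upper bound}

Let $L=\range\A^*$. We use the following consequence of
\cite[Lemma~10]{LMT}. Given a cone $F$ and points of $\ri F$ and $\ri F^*$,
one can write down a primal and dual strongly feasible pair over
$F\times\R_+^2$. Any optimal pair for it either shows that $c+L$ meets $\ri F$,
or shows that $c+L$ misses $F$, or provides
$z\in F^*\cap L^\perp\cap c^\perp$ with $z\notin F^\perp$. The next result
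combines this with the usual dimension count for facial reduction
\cite{Pataki}.

\begin{proposition}\label{prop:upper}
If $m<d$, a deterministic algorithm detects infeasibility of \eqref{D}, or
finds the minimal face of $\K$ containing its feasible slacks, with at most
$d-m-1$ calls.
\end{proposition}

\begin{proof}
Start with $F=\K$ and let $\kappa=\dim(\spn F+L)-m\le d-m$. While
$\kappa\ge2$, make the call just described. It either finishes the task or lets
us replace $F$ by $F\cap z^\perp$. The new face contains the feasible slacks,
and $\kappa$ decreases. So at most $d-m-1$ calls are made.

When $\kappa\le1$, inspections suffice. If $c\notin\spn F+L$, the problem is
infeasible. Otherwise, if $\kappa=0$, then $F\subseteq c+L$ and $F$ is minimal.
If $\kappa=1$, take a nonzero $z\in(\spn F+L)\cap L^\perp$. The feasible slacks
are the $x\in F$ with $\ip zx=\ip zc$. The set $I=\ip zF$ is $\R$, $\R_+$ or
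$-\R_+$, and testing $\pm z\in F^*$ tells which. If $\ip zc\notin I$, the
problem is infeasible. If $\ip zc\in\inte I$, the minimal face is $F$. In the
remaining case it is $F\cap z^\perp$.
\end{proof}

\subsection{Sums of wells}

Let $3\le m\le d-2$ and $h=d-m-1$. Write the points of
$\E=\R\times\R\times\R^{d-2}$ as $(t,\tau,v)$ and put $a=(1,0,0)$. Fix a
subspace $V\subseteq\R^{d-2}$ of dimension $m-2$. The hard question is
\begin{equation}\label{eq:q}
\text{does $\K$ contain a point $(t,1,v)$ with $v\in V$?}
\end{equation}

The construction starts with an open ball tangent to $V$. A call may reveal the
tangent hyperplane. Inside that hyperplane we then place a much smaller open
ball, again tangent to $V$, and so on. The coordinate $t$ turns these open sets
into closed cones.

Let $\Omega$ be an open ball or open half-ball in a subspace $H$ of
$\R^{d-2}$. For the ball with center $q$ and radius $\rho$, let
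$\varphi_\Omega(v)=\rho^2/(\rho^2-\norm{v-q}^2)$. For its half
$\{\ip{\nu}{v-q}>0\}$, add $1/\ip{\nu}{v-q}$. In both cases $\varphi_\Omega$ is
convex, differentiable, at least $1$, and tends to infinity at the relative
boundary of $\Omega$. For $s>0$, define the \emph{well}
\[
B(\Omega,s)=\R_+a\ \cup\ \{\lambda(t,1,v)\mid \lambda>0,\ v\in\Omega,\
t\ge s\varphi_\Omega(v)\}.
\]
It is a closed convex cone with span $\R\times\R\times H$. A well
$B=B(\Omega,s)$ has three properties, the first because $\varphi_\Omega$ is
differentiable.
\begin{enumerate}
\item[(W1)] If $x\in B\setminus\R_+a$, the orthogonal projection of
$B^*\cap x^\perp$ onto $\spn B$ is contained in a ray.
\item[(W2)] If $s'>s$, then $B(\Omega,s')\setminus\R_+a\subseteq\ri B$.
\item[(W3)] $\tan(a,B)=\R\times\cone(\{1\}\times\cl\Omega)$.
\end{enumerate}
Finitely many wells lie in a common pointed cone
$\{t\ge0,\ \norm v\le R\tau\}$, so their sum is closed and pointed
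\cite[Corollary~9.1.3]{Rock}.

Wells are second-order cone representable. For a ball, $(t,\tau,v)\in B$ if and
only if $v\in H$ and, for some $r$,
\[
tr\ge s\rho^2\tau^2,\qquad \tau(\rho^2\tau-r)\ge\norm{v-\tau q}^2,
\]
with the four factors on the left nonnegative. A half-ball needs one more
constraint of the first type.

We now define the families. Let $\CC_0=\{\R_+a\}$ and
$H_1=\Delta_0=\R^{d-2}$. For $1\le j\le h$, a member of $\CC_j$ is specified by
points $p_i\in V$ and unit vectors $\nu_i\in H_i\cap V^\perp$ for $i\le j$,
where $H_{i+1}=H_i\cap\nu_i^\perp$, and by sets
\begin{align*}
\Omega_i&=\{v\in H_i\mid\norm{v-p_i-\rho_i\nu_i}<\rho_i\} &&(i\le j),\\
\Omega_i'&=\{v\in H_i\mid\norm{v-p_i}<\epsilon_i,\ \ip{\nu_i}{v}>0\} &&(i<j),\\
\Delta_i&=\{v\in H_{i+1}\mid\norm{v-p_i}<\epsilon_i\} &&(i<j),
\end{align*}
with $\rho_i,\epsilon_i>0$. We require the closures of $\Omega_i$ and
$\Omega_i'$ to lie in $\Delta_{i-1}$. The cone is
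\[
\K=B_1+B_1'+\dots+B_{j-1}+B_{j-1}'+B_j,
\]
where $B_i$ and $B_i'$ are any wells over $\Omega_i$ and $\Omega_i'$. It is
pointed and full-dimensional. The half-ball $\Omega_i'$ has flat side
$\Delta_i$, and its purpose is to hide the next ball from the tangent cone at
$a$. Note that
\begin{equation}\label{eq:room}
\dim V\ge1,\qquad \dim(H_j\cap V^\perp)=d-m+1-j\ge2\quad(j\le h).
\end{equation}

For every such $\K$ the answer to \eqref{eq:q} is no. Indeed, if
$(t,1,v)\in\K$, then $v$ is a convex combination of points of the sets
$\Omega_i$ and $\Omega_i'$. For the least index $i$ with positive weight we get
$\ip{\nu_i}{v}>0$, so $v\notin V$.

For $z=(\alpha,\beta,g)\in\E$, put $\zeta_z(v)=\beta+\ip gv$, so that
$\ip{z}{(t,1,v)}=\alpha t+\zeta_z(v)$. We call $z$ \emph{critical} for
$\K\in\CC_j$ if the projection of $g$ onto $H_j$ is a nonzero multiple of
$\nu_j$.

\begin{lemma}[Small additions are invisible]\label{lem:add}
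Let $\K\in\CC_j$ with $j\ge1$. Let $G_N$ be a cone whose elements are
nonnegative multiples of $a$ or of points $(t,1,v)$ with
\begin{equation}\label{eq:small}
t\ge N,\qquad v\in H_j,\qquad \norm{v-p_j}\le1/N,\qquad\ip{\nu_j}{v}\ge0.
\end{equation}
Then $\K+G_N$ imitates $\K$ along every word safe for $\K$.
\end{lemma}

\begin{proof}
The sum is closed for the same reason as a sum of wells. We apply
Lemma~\ref{lem:cut} with $C=\K^*$, $S=B_j^*$ and $S_N=S\cap G_N^*$, so that
$(C\cap S_N)^*=\K+G_N$. We have $\lin S=B_j^\perp\subseteq S_N$.

Let $z=(\alpha,\beta,g)\in S$. Then $\alpha\ge0$, and if $\alpha=0$ then
$\zeta_z\ge0$ on $\cl\Omega_j$. Suppose that $\alpha>0$, or that $\alpha=0$ and
$\zeta_z(p_j)>0$. Then, for large $N$, all elements of $S$ in a fixed
neighborhood of $z$ are positive on the points \eqref{eq:small}. So $z$
eventually lies in $S_N$ and is not exceptional.

In the remaining case, $\alpha=0$ and $\zeta_z$ attains its minimum $0$ over
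the closed ball at $p_j$. Thus $\zeta_z=\lambda\ip{\nu_j}{\cdot}$ on $H_j$ with
$\lambda\ge0$, and $z\in S_N$ for all $N$. If $\lambda=0$ then $z\in\lin S$,
and if $\lambda>0$ then $z$ is critical. Hence every exceptional vector is
critical.
\end{proof}

\begin{lemma}[The next ball is hidden]\label{lem:hide1}
The families $\CC_0,\dots,\CC_h$ satisfy {\rm(L1)}.
\end{lemma}

\begin{proof}
Fix $\K\in\CC_j$ with $j<h$, and a positive integer $N$. If $j\ge1$, choose
$\epsilon_j\le1/N$ so small that $\cl\Omega_j'\subseteq\Delta_{j-1}$, and put
$B_j'=B(\Omega_j',N)$ and $\K^+=\K+B_j'$. If $j=0$, put $\K^+=\K$. For
$i\le j$, let $P_i$ be the sum of the wells of $\K^+$ with index at least $i$.
Put $P_{j+1}=\R_+a$ and $\hat\E=\R\times\R\times H_{j+1}$. None of these
objects depends on $Z$.

\step{Choice of the new well.} Given a countable $Z$, use \eqref{eq:room} to
choose
\begin{itemize}
\item $p\in V\cap\Delta_j$, different from $v/\tau$ for all $(t,\tau,v)\in Z$
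with $\tau\ne0$;
\item a unit vector $\nu\in H_{j+1}\cap V^\perp$, such that for no
$(\alpha,\beta,g)\in Z$ is the projection $\bar g$ of $g$ onto $H_{j+1}$ a
nonzero multiple of $\nu$.
\end{itemize}
Let $\Omega\subseteq H_{j+1}$ be the open ball with center $p+\rho\nu$ and
radius $\rho$. We take $\rho$ so small that $\cl\Omega\subseteq\Delta_j$, and
such that
\begin{enumerate}
\item[(G1)] none of the points $v/\tau$ above lies on the relative boundary of
$\Omega$, and no $\zeta_z$ with $z\in Z$ and $\bar g\ne0$ has minimum $0$ on
$\cl\Omega$.
\end{enumerate}
This excludes only countably many $\rho$. Indeed, the spheres for different
$\rho$ meet only at $p$, and the minimum in question is
$\zeta_z(p)+\rho(\ip{\bar g}{\nu}-\norm{\bar g})$, which is strictly decreasing
in $\rho$. Finally, choose $s\ge N$ such that, for all $z\in Z$ and $i\le j+1$,
\begin{enumerate}
\item[(G2)] if $z\in B(\Omega,s)^*$, then $z\in B(\Omega,s')^*$ for some
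$s'<s$;
\item[(G3)] if $z\in P_i+B(\Omega,s)$, then $z\in P_i+B(\Omega,s')$ for some
$s'>s$.
\end{enumerate}
The wells decrease as $s$ grows, so each of these countably many conditions
excludes at most one $s$.

Put $B=B(\Omega,s)$ and $\K_N=\K^++B$. Then $\K_N\in\CC_{j+1}$, and no vector
of $Z$ is critical for it. For $j\ge1$, Lemma~\ref{lem:add} with $G_N=B_j'+B$
gives (L1)$(b)$.

It remains to construct $\Sigma(w)$. Call the cones $F_i=P_i+B$, $i\le j+1$,
and $T=\tan(a,B)$ \emph{active}. In particular, $\K_N=F_1$ is active. The cone
$F_i$ is pointed with span $\R\times\R\times H_i$, and $T$ has span $\hat\E$
and lineality space $\R a$. These subspaces do not depend on $Z$. We show that
a legal instruction with vector in $Z$ takes an active cone either to an active
cone, or to a cone in a finite list determined by $\K^+$ and the instruction.

\step{\textbf{Case 1.} $\FACE(z)$ applied to $F_i$.} Write
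$z=(\alpha,\beta,g)$. The result is the sum of the intersections of $z^\perp$
with the wells of $F_i$. If $\alpha>0$, then (G2) and (W2) show that $z$ is
positive on $B\setminus\{0\}$, so the result is $P_i\cap z^\perp$. If
$\alpha=0$, then $\zeta_z$ is nonnegative on each of the underlying relatively
open balls and half-balls. A well of index $l$ therefore lies in $z^\perp$ if
$\zeta_z$ vanishes on $H_l$, and meets $z^\perp$ in $\R_+a$ otherwise. As the
$H_l$ are nested, the result is some $F_l$ or $\R_+a$.

\step{\textbf{Case 2.} $\TAN(x)$ applied to $F_i$, with $x\in\R_+a$.} For
$x=0$ nothing changes. Otherwise the result is $T$ if $i=j+1$. If $i\le j$, we
have $\Omega\subseteq\Delta_j\subseteq\cl\Omega_j'$, so (W3) gives
$B\subseteq\tan(a,B_j')$. The result is then $\tan(a,P_i)$.

\step{\textbf{Case 3.} $\TAN(x)$ applied to $F_i$, with $x\notin\R_+a$.} Let
$Y=P_i^*\cap x^\perp$. The result is $(Y\cap B^*)^*$, so it suffices to show
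that $Y\cap B^*$ is $Y$ or $Y\cap\hat\E^\perp$. By (G3), $x=x_1+x_2$ with
$x_1\in P_i$ and $x_2\in B(\Omega,s')$ for some $s'>s$.

If $x_2\notin\R_+a$, then $x_2\in\ri B$ by (W2). Every element of $Y\cap B^*$
is orthogonal to $x_2$, and hence to $\hat\E$. So
$Y\cap B^*=Y\cap\hat\E^\perp$.

If $x_2\in\R_+a$, then $x\in P_i\setminus\R_+a$. Write $x$ as a sum of points
of the wells of $P_i$. One summand lies outside $\R_+a$, and $Y$ is orthogonal
to it. The span of its well contains $\hat\E$. By (W1), the projection of $Y$
onto $\hat\E$ is contained in a ray. If that ray lies in $B^*$, then
$Y\cap B^*=Y$. If not, $Y\cap B^*=Y\cap\hat\E^\perp$.

\step{\textbf{Case 4.} An instruction applied to $T$.} By (W3) and (G1), a
vector of $Z\cap T$ lies in $\R a$ or in $\ri T$. Likewise, a vector of
$Z\cap T^*$ is orthogonal to $T$ or positive on $T\setminus\R a$. The result is
$T$, $\hat\E$ or $\R a$.

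\medskip
Thus, if the vectors of $w$ lie in $Z$, then $\K_N[w]$ is undefined, or active,
or obtained by applying a suffix of $w$ to a cone in one of the finite lists.
So $\sigma(\K_N,w)$ lies in a finite set determined by $\K$, $N$ and $w$. Let
$\Sigma(w)$ be the union of these sets over $N$.
\end{proof}

\begin{theorem}[Exact cost of the minimal face]\label{thm:first}
Let $3\le m\le d-2$, and let $\CC$ be the class of pointed, full-dimensional,
second-order cone representable closed convex cones in $\R^d$. The following
hold in the model of Section~\ref{sec:sum}.
\begin{enumerate}[$(i)$]
\item There are data with $m$ variables and $c=0$ for which finding the
dimension of the minimal face needs $d-m-1$ calls on $\CC$. For all data with
$m$ variables and all closed convex cones, $d-m-1$ calls suffice to find the
face.
\item There are data with $m-1$ variables for which deciding feasibility of
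\eqref{D} needs $d-m-1$ calls on $\CC$. In particular, with two variables it
needs $d-4$ calls.
\end{enumerate}
\end{theorem}

\begin{proof}
For $(ii)$ the task is \eqref{eq:q}. For $(i)$ take $c=0$ and
$L=\R\times\R\times V$. Lemma~\ref{lem:hide1} gives (L1). For $\K\in\CC_h$, put
\[
\K_N=\K+\R_+(N,1,p_h)\in\CC.
\]
By Lemma~\ref{lem:add}, $\K_N$ imitates $\K$ along safe words. The answer to
\eqref{eq:q} is no for $\K$ and yes for $\K_N$. Moreover,
$\K\cap L=\R_+a=\K\cap\{\tau=0\}$ is a face of dimension one, whereas
$\K_N\cap L$ has dimension at least two. So (L2) holds for both tasks. Apply
Propositions~\ref{prop:ladder} and~\ref{prop:upper}.
\end{proof}

\section{The cost of the second facial reduction}\label{sec:second}

The cones of Section~\ref{sec:first} can have non-exposed faces. We now show
that linear growth also occurs for spectrahedral cones, all of whose faces are
exposed. In the examples \eqref{D} is strongly feasible, so the first pass of
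\cite{LMT} has nothing to do. The design follows Khachiyan's chain of quadratic
inequalities (see \cite{PT}), with two hidden directions in each link.

\subsection{A chain of Lorentz cones}

Write the points of $\R^5$ as $\xi=(u,u',v,v',r)$ and let $e=(1,0,1,0,0)$. For
$\theta,\psi,s\in(0,\frac12)$, put $p=(1,\theta,0,0,0)$,
$\nu=(0,0,1,\psi,0)$ and
\[
Q(\theta,\psi,s)=\bigl\{\xi\ \big|\ u\ge0,\ \ u\ip\nu\xi\ge
s\bigl(\ip\nu\xi^2+(u'-\theta u)^2+(v')^2+r^2\bigr)\bigr\}.
\]
Completing the square rewrites these conditions as
\[
\bigl\lVert\bigl(\ip\nu\xi-\tfrac{u}{2s},\ u'-\theta u,\ v',\ r\bigr)\bigr\rVert
\le\tfrac{u}{2s}.
\]
So $Q=Q(\theta,\psi,s)$ is linearly isomorphic to the Lorentz cone in $\R^5$.
It has the following properties.
\begin{enumerate}
\item[(Q1)] $\nu\in Q^*$, $\ Q\cap\nu^\perp=\R_+p$, and
$Q^*\cap p^\perp=\R_+\nu$.
\item[(Q2)] If $s'>s$, then $Q(\theta,\psi,s')\setminus\R_+p\subseteq\inte Q$.
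\item[(Q3)] One ball around $e$ is contained in $Q$ for all $\theta,\psi,s$.
\end{enumerate}
For (Q3), note that at $e$ the left side of the quadratic inequality is $1$ and
the right side is at most $5/8$, and that the parameters are bounded.

Let $k\ge1$ and $\E=(\R^5)^k$. We write $x=(x_1,\dots,x_k)$ with
$x_i=(u_i,u_i',v_i,v_i',r_i)$. Given cones $Q_i=Q(\theta_i,\psi_i,s_i)$, with
their vectors $p_i,\nu_i$, and positive integers $N_i$, define
\[
A_1x=x_1,\qquad \alpha_i(x)=\ip{\nu_i}{A_ix},\qquad
A_{i+1}x=x_{i+1}+N_i\,\alpha_i(x)\,e.
\]
The functional $\alpha_i$ depends only on $x_1,\dots,x_i$, and the last
coordinate of $A_ix$ is $r_i$. For $0\le j\le k$, let $\CC_j$ now consist of
the cones
\begin{equation}\label{eq:chain}
\K=\{x\mid r_i\ge\norm{x_{i+1}}\ \ (1\le i<k),\quad A_ix\in Q_i\ \ (1\le i\le j)\}.
\end{equation}
They are pointed when $j\ge1$. A vector $x$ is \emph{critical} for
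$\K\in\CC_j$, $j\geq1$, if $A_jx$ is a nonzero multiple of $p_j$.

\begin{lemma}[New constraints are invisible]\label{lem:cut2}
Let $\K\in\CC_j$ with $j\ge1$. If $j<k$, let $Q^{(N)}$ be any cones of the form
$Q(\theta,\psi,s)$ and put
\[
\K_N=\{x\in\K\mid x_{j+1}+N\alpha_j(x)e\in Q^{(N)}\}.
\]
If $j=k$, put $\K_N=\{x\in\K\mid r_k\le N\alpha_k(x)\}$. In both cases $\K_N$
imitates $\K$ along every word safe for $\K$.
\end{lemma}

\begin{proof}
Let $S$ be defined by $A_jx\in Q_j$ and, if $j<k$, by
$r_j\ge\norm{x_{j+1}}$. Let $S_N$ be the subset of $S$ satisfying the new
constraint. Take $x\in S$. If $\alpha_j(x)>0$, the new constraint eventually
holds on a fixed neighborhood of $x$; for $j<k$ this follows from (Q3). If
$\alpha_j(x)=0$, then $A_jx\in\R_+p_j$ by (Q1). Hence $r_j=0$, and
$x_{j+1}=0$ if $j<k$, so $x\in S_N$ for every $N$. In this case $x$ is critical
if $A_jx\neq0$, and $x\in\lin S$ if $A_jx=0$. Since $\alpha_j$ vanishes on
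$\lin S$, we also have $\lin S\subseteq S_N$. Apply Lemma~\ref{lem:cut} with
$C=\K$.
\end{proof}

The next lemma rests on symmetry. Before its own constraint is added, the block
$x_{j+1}$ enters \eqref{eq:chain} only through its norm and its last
coordinate.

\begin{lemma}[The next Lorentz cone is hidden]\label{lem:hide2}
The families $\CC_0,\dots,\CC_k$ satisfy {\rm(L1)}.
\end{lemma}

\begin{proof}
Fix $\K\in\CC_j$ with $j<k$, and a positive integer $N$. Let $A=A_{j+1}$, with
$N_j=N$ if $j\ge1$. This map is surjective and does not depend on $Q_{j+1}$.

\step{Symmetric and thin cones.} Let $\pi$ be the orthogonal projection of
$\R^5$ onto
\[
\Pi=\{(\gamma_1,\gamma_2,-\gamma_1,\gamma_3,0)\mid\gamma\in\R^3\}.
\]
For $x\in\E$ put $\hat\pi x=\pi x_{j+1}$. Since $\pi e=0$, we have
$\hat\pi x=\pi Ax$. Call a cone $C\subseteq\E$ \emph{symmetric} if it is
invariant under all orthogonal transformations of the component $\hat\pi x$,
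the complementary component being fixed. Call it \emph{thin} if $\hat\pi(C)$
lies in a line. The cone $\K$ is symmetric. If $C$ is symmetric, then
\begin{equation}\label{eq:dep}
z\in C^*,\quad x\in C\cap z^\perp\quad\Longrightarrow\quad
\hat\pi x,\ \hat\pi z\ \text{are linearly dependent},
\end{equation}
because otherwise a rotation of $\hat\pi x$ would make $\ip zx$ negative.

Consequently, $\FACE(z)$ takes a symmetric cone to a symmetric cone if
$\hat\pi z=0$, and to a thin cone otherwise. If $Ax=0$, then $\hat\pi x=0$, so
$\TAN(x)$ preserves symmetry. Every instruction preserves thinness, since it
does not enlarge the span.

\step{Choice of $\theta$ and $\psi$.} Let $Z$ be countable. We may assume
$0\in Z$. Let $\DD$ be the countable family of symmetric or thin cones of the
form $\K[w]$, where the vectors of $w$ lie in $Z$. In the coordinates $\gamma$,
\[
\pi p=(\tfrac12,\theta,0),\qquad \pi\nu=(-\tfrac12,0,\psi).
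\]
These vectors are independent and span the plane
$2\theta\psi\gamma_1-\psi\gamma_2+\theta\gamma_3=0$. For fixed $\gamma\ne0$,
this is a nontrivial polynomial equation in $(\theta,\psi)$. So, outside a null
set, we can choose $(\theta,\psi)$ such that
\begin{itemize}
\item no $Az$ with $z\in Z$ is a nonzero multiple of $p$;
\item $\pi p\notin\hat\pi(C)$ for every thin $C\in\DD$;
\item no nonzero $\hat\pi z$ with $z\in Z$ lies in $\spn\{\pi p,\pi\nu\}$.
\end{itemize}
We claim that, for $C\in\DD$ and $z\in Z$,
\begin{equation}\label{eq:key}
x\in C,\quad Ax=p,\quad\lambda>0\quad\Longrightarrow\quad
z-\lambda A^*\nu\notin C^*\cap x^\perp.
\end{equation}
Indeed, $\hat\pi x=\pi p$, so $C$ is not thin and must be symmetric. Block
$j+1$ of $A^*\nu$ is $\nu$. If \eqref{eq:key} failed, then \eqref{eq:dep} would
give $\hat\pi z-\lambda\pi\nu\in\R\,\pi p$. Then $\hat\pi z$ would be a nonzero
vector of $\spn\{\pi p,\pi\nu\}$, which we have excluded.

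\step{Choice of $s$.} Write $Q(s)=Q(\theta,\psi,s)$. Choose $s\in(0,\frac12)$
such that, for all $C\in\DD$ and $z\in Z$,
\begin{enumerate}
\item[(G4)] $Az$ is not a nonzero boundary point of $Q(s)$;
\item[(G5)] if $A(C)$ meets $Q(s)\setminus\R_+p$, then it meets
$Q(s')\setminus\R_+p$ for some $s'>s$;
\item[(G6)] if $z\in(C\cap A^{-1}Q(s))^*$, then $z\in(C\cap A^{-1}Q(s'))^*$ for
some $s'<s$.
\end{enumerate}
By (Q2) and the choice of $\theta$, each of these countably many conditions
excludes at most one $s$. Put $Q=Q(s)$ and $\K_N=\K\cap A^{-1}Q$. Then
$\K_N\in\CC_{j+1}$, no vector of $Z$ is critical for it, and
Lemma~\ref{lem:cut2} gives (L1)$(b)$.

To construct $\Sigma(w)$, we examine the cones $X=C\cap A^{-1}Q$ with
$C\in\DD$. The cone $\K_N$ is one of them.

\step{\textbf{Case 1.} $A(C)$ misses $\inte Q$.} We show that $X=C\cap\ker A$.
By (G5) and (Q2), $A(C)\cap Q\subseteq\R_+p$. Suppose $Ax=p$ for some $x\in C$.
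Separating $A(C)$ from $\inte Q$ gives a nonzero $q\in Q^*$ with
$-A^*q\in C^*$. Then $\ip qp=0$, so $q=\lambda\nu$ with $\lambda>0$ by (Q1).
This contradicts \eqref{eq:key} for $z=0$.

\step{\textbf{Case 2.} $A(C)$ meets $\inte Q$.} The open set $A^{-1}(\inte Q)$
then meets $\ri C$, and
\begin{equation}\label{eq:sig}
\spn X=\spn C,\qquad\lin X=\lin C\cap\ker A.
\end{equation}
Apply to $X$ a legal instruction with vector in $Z$. There are four
possibilities.
\begin{enumerate}[$(a)$]
\item $\TAN(x)$ with $Ax\ne0$. By (G4), $Ax\in\inte Q$, so the result is
$\tan(x,C)$.
\item $\TAN(x)$ with $Ax=0$. By \eqref{eq:tan}, the result is
$\tan(x,C)\cap A^{-1}Q$, and $\tan(x,C)\in\DD$.
\item $\FACE(z)$ with $z\in C^*$. The result is
$(C\cap z^\perp)\cap A^{-1}Q$, and $C\cap z^\perp\in\DD$.
\item $\FACE(z)$ with $z\notin C^*$. We show that the result is
$C\cap z^\perp\cap\ker A$. Take $s'<s$ from (G6). Since $A(\ri C)$ meets
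$\inte Q(s')$, we have $(C\cap A^{-1}Q(s'))^*=C^*+A^*Q(s')^*$
\cite[Corollaries~16.3.2 and~16.4.2]{Rock}. So $z=z_0+A^*q$ with $z_0\in C^*$
and $0\ne q\in Q(s')^*$. Let $x\in X\cap z^\perp$. Then
$\ip{z_0}{x}=\ip{q}{Ax}=0$. Thus $Ax\notin\inte Q(s')$, and (Q2) gives
$Ax\in\R_+p$. If $Ax\ne0$, scale $x$ so that $Ax=p$. Then $q=\lambda\nu$ with
$\lambda>0$ by (Q1), which contradicts \eqref{eq:key}.
\end{enumerate}

Now let the vectors of $w$ lie in $Z$, and suppose $\K_N[w]$ is defined. By
induction along $w$, there are two alternatives. In the first,
$\K_N[w]=\K[w]\cap A^{-1}Q$ and \eqref{eq:sig} holds with $C=\K[w]$. In the
second, $\K_N[w]$ is obtained by applying a suffix of $w$ to one of
\[
\K[w'],\qquad\K[w']\cap\ker A,\qquad\K[w']\cap z^\perp\cap\ker A,
\]
where $w'$ is a prefix of $w$ and $z$ is a vector of $w$. So $\sigma(\K_N,w)$
lies in a finite set determined by $\K$, $N$ and $w$. Let $\Sigma(w)$ be the
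union of these sets over $N$, together with ``undefined''.
\end{proof}

\subsection{Deciding unboundedness}

\begin{theorem}[Spectrahedral cones need $\Theta(n)$ calls]\label{thm:second}
Let $n\ge5$ and $k=\lfloor(n+4)/9\rfloor$. The following hold in the model of
Section~\ref{sec:sum}.
\begin{enumerate}[$(i)$]
\item There are data $\A,b,c$ in dimension $5k$ for which deciding whether
\eqref{D} is unbounded needs $k$ calls on the class $\CC$ of pointed,
full-dimensional spectrahedral cones of order at most $n$ that make \eqref{D}
strongly feasible.
\item For all data and all spectrahedral cones of order at most $n$, the
algorithm of {\rm\cite{LMT}} completely solves \eqref{D} with $O(n)$ calls.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Let \eqref{D} be the problem
\begin{equation}\label{eq:prob}
\sup\ \{r_k\mid x\in\K,\ \ v_i=1,\ v_i'=0\ \ (1\le i\le k)\},
\end{equation}
whose variables are the $u_i$, $u_i'$ and $r_i$. On its affine set the
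$\alpha_i$ are positive constants, namely $\alpha_1=1$ and
$\alpha_{i+1}=1+N_i\alpha_i$.

Let $\K\in\CC_j$ with $j\ge1$, and prescribe any value of $r_k$. We fill in the
other variables for $i=k,\dots,1$. If $i>j$, take $u_i=u_i'=0$. If $i\le j$,
choose $u_i$ and $u_i'$ so that the first coordinate of $A_ix$ is large and the
second is $\theta_i$ times the first. Then $A_ix\in\inte Q_i$. If $i>1$, next
choose $r_{i-1}>\norm{x_i}$. All constraints of \eqref{eq:chain} now hold
strictly. So $\K$ is full-dimensional, and \eqref{eq:prob} is strongly feasible
and unbounded.

For $\K\in\CC_k$, let $\K_N=\{x\in\K\mid r_k\le N\alpha_k(x)\}$. Over $\K_N$,
the same construction with $r_k=0$ gives an interior feasible point, and the
optimal value is the finite number $N\alpha_k$.

The Lorentz cone $\{(t_0,t_1,\bar t)\in\R^q\mid t_0\ge\norm{(t_1,\bar t)}\}$ is
described by a matrix inequality of order $q-1$:
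\[
\begin{pmatrix}t_0+t_1&\bar t^{\top}\\ \bar t&(t_0-t_1)I_{q-2}\end{pmatrix}
\succeq0 .
\]
All these cones therefore have order at most $5(k-1)+4k+1=9k-4\le n$ and belong
to $\CC$. Lemma~\ref{lem:hide2} gives (L1), Lemma~\ref{lem:cut2} gives (L2),
and Proposition~\ref{prop:ladder} applies.

$(ii)$ The algorithm of \cite[Section~5]{LMT} is correct for every closed
convex cone. It runs facial reduction at most three times, each time on a face
$F$ of $\K$ or on the dual of such a face. It makes one call per reduction step
and a bounded number of other calls. Its remaining operations on the cone are
inspections. A step on $F$ replaces $F$ by a proper face. A step on $F^*$
replaces $F$ by $\tan(x,F)$ for some $x\in F\setminus\lin F$.

Both steps lower the order, by standard facts on spectrahedra \cite{RG}. Write
$F=\{y\in\spn F\mid M(y)\succeq0\}$. After removing the common kernel of the
matrices $M(y)$, we may assume $M\succ0$ on $\ri F$. On a proper face the
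matrices have a nonzero common kernel, which can be removed in turn. The cone
$\tan(x,F)$ is described by the compression of $M$ to $\ker M(x)$, and
$M(x)\ne0$. Hence each run of facial reduction has at most $n$ steps.
\end{proof}

\section{Comparison with other approaches}\label{sec:comp}

The methods of \cite{KTR,PFA} require relative interior optimal solutions,
while \cite{LMT} makes a point of accepting arbitrary ones.
Theorem~\ref{thm:first} measures the price of this generality. Suppose $c=0$
and $\K$ is pointed and full-dimensional, as in part $(i)$ of that theorem.
Take $f\in\inte\K$ and $f^*\in\inte\K^*$, and consider
\[
\sup\ \{t\mid x\in L,\ \ x-tf\in\K,\ \ \ip{f^*}{x}\le1\}.
\]
The point $(x,t)=(0,-1)$ and the multipliers $(f^*,1)/\ip{f}{f^*}$ show that
both sides are strongly feasible. If the value is positive, the minimal face is
$\K$. Otherwise the value is zero, and a relative interior optimal solution
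gives $x\in\ri(\K\cap L)$. As in \cite{SWW}, such a point determines the
minimal face. Inspections find it: starting from $F=\K$, replace $F$ by
$F\cap z^\perp$ with $z\in\ri(F^*\cap x^\perp)$ until $x\in\ri F$. So the same
task takes one call if the oracle returns relative interior solutions, and
$d-m-1$ calls if it may return arbitrary ones.

The lower bounds in \cite{Sturm,LMT18} concern fixed, explicit instances and a
prescribed type of algorithm. Ours apply to every algorithm in the model, and
the instance depends on the algorithm. In particular, they cover extended
duals, self-dual embeddings and perturbation schemes of any size, provided
these are written over derived cones and explicitly given cones.

\section{Concluding remarks}\label{sec:conc}

For black-box cones and an oracle that may return any optimal pair, the linear
number of calls in \cite{LMT} is unavoidable. For general cones, facial
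reduction finds the minimal face with the least possible worst-case number of
calls, once its last step is done by inspection.

Three questions remain open. For feasibility with $m$ variables,
$2\le m\le d-3$, our bounds $d-m-2$ and $d-m-1$ differ by one. We do not know
the best constant in Theorem~\ref{thm:second}. Finally, we do not settle
whether a polynomial-time real number algorithm that reads the matrices of an
SDP can completely solve it with $o(n)$ calls of polynomial size.

\end{document}
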